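# Local solutions of the standard quadratic optimization problem on the copositive cone: cubic exponents, hidden convexity and one negative eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract** Flores-Bazán, Cárcamo and Caro extended the standard quadratic optimization problem from the simplex to a compact base of a convex cone, such as the cone of copositive matrices. They proved that copositivity of the objective gives strong duality and hidden convexity, and that convexity on the base makes every local solution global. We measure how badly the second conclusion can fail under the first hypothesis. On every compact base of the copositive cone of order $n$, we construct a strictly copositive quadratic form with at least $3^{n^3/6-O(n^{8/3})}$ strict local solutions. No quadratic form has more than $2^{n^3/2+O(n^2\log n)}$. Thus, for large $n$, the logarithm of the largest number is determined within a factor $1.9$. It is cubic in $n$, although the dimension is only $n(n+1)/2$. With exactly one negative eigenvalue, we obtain $3^{n^3/12-O(n^{8/3})}$ strict local solutions, on both the copositive and the completely positive cone.

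**Keywords** Nonconvex optimization · quadratic programming · copositivity · local solutions · hidden convexity

**Mathematics Subject Classification** 90C20 · 90C26 · 15B48

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with the trace inner product, and let $d\doteq n(n+1)/2$ be its dimension. Let $C\subseteq\mathcal S^n$ be a pointed, closed, convex cone with nonempty interior, and let $E$ be an interior point of the dual cone $C^*$. For a self-adjoint operator $A$ on $\mathcal S^n$, consider

$$\min\Big\{\tfrac12\langle X,AX\rangle:\ X\in K\Big\},\qquad K\doteq\{X\in C:\ \langle E,X\rangle=1\}.\tag{1}$$

Flores-Bazán, Cárcamo and Caro [12] studied this extension of the standard quadratic optimization (StQO) problem. Their two named instances beyond the orthant are the positive semidefinite cone and the copositive cone

$$\mathcal{COP}_n\doteq\{X\in\mathcal S^n:\ x^\top Xx\ge0\ \ \forall\,x\in\mathbb R^n_+\}.$$

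The dual of the latter is the completely positive cone $\mathcal{CP}_n\doteq\operatorname{co}\{xx^\top:x\in\mathbb R^n_+\}$.

Two of their results are our starting point.

- If $A$ is copositive on $C$, then strong duality holds when the equation is dualized, and the joint range of constraint and objective, augmented by the vertical ray, is convex. Strict copositivity also gives a strict S-lemma [12, Theorems 4.5 and 4.6].
- If $A$ is positive semidefinite on $E^\perp$, then all local solutions are global [12, Theorem 4.3].

A two-dimensional example shows that the first hypothesis allows a local non-global solution [12, Remark 4.6]. We ask how many there can be on these matrix cones, and how many remain when $A$ has a single negative eigenvalue.

On a ball, a quadratic function has at most one local non-global minimizer [13]. On the simplex in $\mathbb R^h$, the largest number of strict local solutions grows exponentially in $h$, with a base between $1.49$ and $2$, see [4,5]. The copositive matrices with zero diagonal form an orthant of dimension $n(n-1)/2$, so those examples lead to $2^{cn^2}$ local solutions on $\mathcal{COP}_n$. We know of no earlier lower bound of larger order. One negative eigenvalue is known to cause NP-hardness on polyhedra [15] and on the simplex [21], but these results do not count local solutions.

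Let $N(C,E)$ be the largest number of strict local solutions of (1) over all $A$. Let $N_1(C,E)$ be the largest number when $A$ has at most one negative eigenvalue. We prove, uniformly in $E$, that

$$3^{n^3/6-O(n^{8/3})}\le N(\mathcal{COP}_n,E)\le 2^{n^3/2+O(n^2\log n)},\tag{2}$$

$$3^{n^3/12-O(n^{8/3})}\le N_1(C,E)\le 2^{n^3/2+O(n^2\log n)},\qquad C\in\{\mathcal{COP}_n,\mathcal{CP}_n\}.\tag{3}$$

The operators giving the lower bounds are strictly copositive on $C$, so strong duality, hidden convexity and the strict S-lemma all hold for them. In contrast, the semidefinite cone, which has the same dimension, allows at most $3^{n^2}$ strict local solutions.

The constants in (2) and (3) do not match. The gap in (2) is tied to a question about the simplex. We show that any StQO problem of order $h$ with exactly $\beta$ global solutions, $2\le\beta<\infty$, yields the lower bound $\beta^{(1-o(1))nd/h}$. Lowering the constant $1/2$ in (2) would therefore force $\beta\le(2-\varepsilon)^h$ for some fixed $\varepsilon>0$.

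The construction encodes equations and complementarity conditions by copositive forms, as in Burer [7] and Fiorini et al. [11]. It uses constraints that are nonnegative only on the zero set of earlier ones, as in Peña, Vera and Zuluaga [16]. The new step is to use each index of the matrix for two purposes, at two different scales. Almost all $d$ entries then act as free parameters, while almost all $n$ indices remain available to generate exponentially many constraints on each parameter. This is similar in spirit to mass production of Boolean functions [19] and to catalytic computation [6].

Section 2 contains tools for moving local solutions from one set to another. The construction is in Section 3. Section 4 derives the lower bounds from it, and Section 5 proves the upper bounds.

## 2 Basic notions and preliminaries: wells, bases and dual cones

We write $[r]\doteq\{1,\dots,r\}$, $\mathbf 1$ for a vector of ones, $e_i$ for the unit vectors, and $\Delta_r\doteq\{v\in\mathbb R^r_+:\mathbf 1^\top v=1\}$. A *quadratic function* is a polynomial of degree at most two. Its *index* is the number of negative eigenvalues of its Hessian. The index does not increase when we compose with an affine map or add a convex quadratic function.

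Let $f$ be continuous on a closed subset $S$ of a Euclidean space. A *well* of $f$ on $S$ is a nonempty compact set $W\subseteq S$ such that all minimizers of $f$ on $W$ lie in the interior of $W$ relative to $S$. By "$N$ wells" we always mean $N$ pairwise disjoint wells.

Small balls around $N$ strict local minimizers give $N$ wells. A well $W$ remains a well after a perturbation of $f$ that is uniformly small enough on $W$. It also remains a well if $S$ is replaced by a closed subset containing $W$.

**Lemma 2.1** *Let $S$ be closed and $f$ continuous on $S$.*

(a) *If $f$ has $N$ wells on $S$, there are arbitrarily small vectors $c$ such that $f+\langle c,\cdot\rangle$ has $N$ strict local minimizers on $S$ with distinct values.*

(b) *Let $Q\ge0$ be continuous on $S$. If $f$ has $N$ wells on $S_0\doteq\{x\in S:Q(x)=0\}$, then $f+\rho Q$ has $N$ wells on $S$ for all large $\rho$.*

(c) *Let $\Psi$ be an injective affine map. If a quadratic function has $N$ wells on $\Psi^{-1}(S)$, then some quadratic function of no larger index has $N$ wells on $S$.*

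(d) *A polynomial of degree at most $k$, where $k\ge2$, has at most $(k-1)^q$ wells on $\mathbb R^q$.*

*Proof* (a): For the wells $W_j$, the functions $m_j(c)\doteq\min_{W_j}(f+\langle c,\cdot\rangle)$ are concave and Lipschitz. Every minimizer is a supergradient of $m_j$. So for almost every $c$ the minimizer on $W_j$ is unique and equals $\nabla m_j(c)$. Since the wells are disjoint, $\nabla(m_i-m_j)\ne0$ almost everywhere for $i\ne j$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so $m_i\neq m_j$ almost everywhere. Hence almost every small $c$ works.

(b): Let $\Omega_j$ be the set of minimizers of $f$ on $W_j$, and let $U_j$ be its closed $\eta$-neighborhood in $S$. For small $\eta>0$, the $U_j$ are disjoint and $U_j\cap S_0\subseteq W_j$. As $\rho\to\infty$, every cluster point of minimizers of $f+\rho Q$ on $U_j$ lies in $S_0$ and has value at most $\min_{W_j}f$. It therefore lies in $\Omega_j$. Thus $U_j$ is a well for large $\rho$.

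(c): Compose the function with an affine left inverse of $\Psi$. Then apply (b), with $Q$ the squared distance to the range of $\Psi$.

(d): By Sard's theorem, a small linear perturbation makes all critical points nondegenerate. Each well contains one of them, and Bézout's theorem bounds their number. □

We will also use the following consequence of compactness.

**(F)** If $g$ and $q\ge0$ are continuous on a compact set and $g>0$ wherever $q=0$, then $g+\rho q>0$ on that set for all large $\rho$.

In the next two propositions, $C_n$ denotes either of the families $\mathcal{COP}_n$ and $\mathcal{CP}_n$. In both, a block diagonal matrix belongs to the cone if and only if its blocks do.

**Proposition 2.1** *Suppose that a quadratic function $f$ has $N\ge2$ wells on $C_k$. Let $n>k$ and $E\in\operatorname{int}C_n^*$. Then there is an operator $A$, strictly copositive on $C_n$, for which (1) has $N$ strict local solutions with distinct values. If $f$ has index at most one, then $A$ can be chosen with exactly one negative eigenvalue.*

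*Proof* Put $\Psi(Y)\doteq\varepsilon Y\oplus\eta(Y)I_{n-k}$, where the affine function $\eta$ is determined by $\langle E,\Psi(Y)\rangle=1$. This is possible because $\langle E,0\oplus I_{n-k}\rangle>0$. Then
$$\Psi^{-1}(K)=\{Y\in C_k:\ \eta(Y)\ge0\},$$
and this set contains the wells if $\varepsilon>0$ is small. By Lemma 2.1(c), a quadratic function of no larger index has $N$ wells on $K$.

Add a small positive multiple of $\|X\|^2$ and apply Lemma 2.1(a). We obtain a function $\frac12\langle X,BX\rangle+\langle b,X\rangle$ with $N$ strict local minimizers on $K$ having distinct values. Define $A$ by
$$\langle X,AX\rangle\doteq\langle X,BX\rangle+2\langle b,X\rangle\langle E,X\rangle+\gamma\langle E,X\rangle^2 .$$
On $K$ the objective changes by a constant, and it is positive for large $\gamma$. Thus $A$ is strictly copositive on $C_n$.

If $f$ has index at most one, then $\langle X,BX\rangle+\langle a,X\rangle^2$ is positive definite for some $a$. By (F) on the unit sphere, so is $\langle X,AX\rangle+\langle a,X\rangle^2$ for large $\gamma$. Hence $A$ has at most one negative eigenvalue. It has at least one because $N\ge2$. □

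The next statement is a form of Toland duality [18].

**Proposition 2.2** *If a quadratic function of index at most one has $N\ge2$ wells on $C_k$, then some quadratic function of index at most one has $N-1$ wells on $C_{k+1}^*$.*

*Proof* Add a small positive definite form, apply Lemma 2.1(a), and change coordinates linearly. We may then assume that
$$f(x)=\tfrac12\|x\|^2-\langle b,x\rangle-\tfrac12\langle a,x\rangle^2$$
has $N$ strict local minimizers on a cone $C$ isomorphic to $C_k$. Set
$$\varphi(t)\doteq\min_{x\in C}\Big\{f(x)+\tfrac12(t-\langle a,x\rangle)^2\Big\}=\tfrac12t^2-\tfrac12\|x(t)\|^2,$$
where the minimizer $x(t)$ is the projection of $b+ta$ onto $C$.

Let $\bar x$ be a strict local minimizer and $\bar t\doteq\langle a,\bar x\rangle$. The first-order condition says that $x(\bar t)=\bar x$. Since $x(\cdot)$ is continuous, $\varphi(t)>f(\bar x)=\varphi(\bar t)$ for $t\ne\bar t$ near $\bar t$. Thus $\varphi$ has $N$ strict local minimizers. Between consecutive ones lie $N-1$ disjoint intervals that are wells of $-\varphi$.

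By Moreau's decomposition,
$$-\varphi(t)=\min_{s\in C^*}g(s,t),\qquad g(s,t)\doteq\tfrac12\|b+ta+s\|^2-\tfrac12t^2 .$$
The minimizing $s$ is unique and continuous in $t$. So the products of a large closed ball in $C^*$ with those intervals are $N-1$ wells of $g$ on $C^*\times\mathbb R$. The index of $g$ is at most one. Identify $C^*$ with $C_k^*$ and apply Lemma 2.1(c) to $\Psi(s,t)\doteq s\oplus(t-t_*)$, where $t_*$ lies below all the intervals. □

## 3 Products of convex sets as approximate sections of the copositive cone

Fix an StQO problem on $\Delta_h$ with exactly $\beta$ global solutions, $2\le\beta<\infty$. Subtracting a multiple of $\mathbf{11}^\top$ from its matrix gives a copositive matrix $G$ with exactly $\beta$ zeros in $\Delta_h$. After a positive rescaling of the coordinates, the function $\zeta^\top G\zeta+(\mathbf 1^\top\zeta-1)^2$ takes the form
$$\chi(\zeta)=\zeta^\top R\zeta-2g^\top\zeta+1,$$
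where $R$ is strictly copositive with unit diagonal. On $\mathbb R^h_+$ we have $\chi\ge0$, and the zero set $\Gamma$ of $\chi$ has $\beta$ elements.

Let $r\ge3$ be a multiple of $h$, and set
$$m\doteq\frac{(r-2)r^2}{h},\qquad p\doteq\frac{r^4(r-1)}2,\qquad n_r\doteq r^3+\frac{13r^2-3r}2+1.\tag{4}$$
Choose a linear functional $\Lambda$ on $(\mathbb R^h)^m$ that has nonnegative coefficients and is injective on $\Gamma^m$. Then $\Theta\doteq\Lambda(\Gamma^m)\subseteq\mathbb R_+$ has $M\doteq\beta^m$ elements.

*Example 3.1* For $h=3$ and $G=\mathbf{11}^\top-I$, we have $\Gamma=\{e_1,e_2,e_3\}$ and $\beta=3$. The functional $\Lambda(\zeta^1,\dots,\zeta^m)=\sum_i3^{i-1}(\zeta^i_2+2\zeta^i_3)$ gives $\Theta=\{0,1,\dots,M-1\}$.

In the next theorem, $D^p$ has dimension $rp=(\frac12-o(1))n_r^2$, which is almost the full dimension of $\mathcal{COP}_{n_r}$. At the same time $M=\beta^{(1-o(1))n_r/h}$.

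**Theorem 3.1** *Let $P_1,\dots,P_{r-1}\subseteq\mathbb R^r\times\mathbb R$ be affine images of $[0,1]^r$. Assume that*
$$T\doteq\{v\in\mathbb R^r:\ (v,\theta)\in P_j\text{ for some }j\text{ and some }\theta\in\Theta\}$$
*is nonempty and lies in an affine hyperplane not containing $0$. For a quadratic function $\kappa$, put*
$$D\doteq\{y\in\mathbb R^r:\ y^\top v+\kappa(v)\ge0\ \ \forall\,v\in T\}.$$
*If a quadratic function $f$ has $N$ wells on $D^p$, then some quadratic function of no larger index has $N$ wells on $\mathcal{COP}_{n_r}$.*

*Proof* The set $T$ is compact, so it lies in a simplex of its hyperplane. The vertices of that simplex form a basis of $\mathbb R^r$. After a linear change of $v$ and the dual change of $y$, we may assume $T\subseteq\Delta_r$. Write $P_j=a_j+B_j[0,1]^r$. Let $\delta>0$ be a number to be chosen in Step 4.

We will arrange the main variables in $r$ blocks. Two blocks select a factor of $D^p$ and a point of $T$. The other $r-2$ blocks have entries of size $O(\delta)$ and certify that $\theta\in\Theta$.

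*Step 1: the variables.* A vector $x\in\mathbb R^{n_r}_+$ consists of:

- the *cells* $z_{kc}\in\mathbb R^r_+$ for $k,c\in[r]$, where $z_{k1},\dots,z_{kr}$ form *block* $k$;
- vectors $u_k,v_k,\sigma_k\in\mathbb R^r_+$ and a scalar $s_k$, for each $k\in[r]$;
- scalars $\pi_{kl},o_{kl},o'_{kl}$, for each pair $1\le k<l\le r$;
- a scalar $\lambda_j$ and vectors $\eta_j,\eta_j'\in\mathbb R^r_+$, for each $j\in[r-1]$;
- two scalars $x_0$ and $\theta$.

Their total number is $n_r$.

Split the cells of each block into groups of $h$. For each $i\in[r]$, the $i$-th coordinates of the cells in a group form a *string* $\zeta\in\mathbb R^h_+$. Each block is thereby partitioned into $r^2/h$ strings, and a string meets a cell in at most one coordinate. Let $\Lambda_{kl}(z)$ be the value of $\Lambda$ on the $m$ strings outside blocks $k$ and $l$, taken in a fixed order.

*Step 2: the first form.* Consider the homogeneous linear equations
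$$\sum_{k<l}\pi_{kl}=x_0,\qquad \mathbf 1^\top u_k=\sum_{l>k}\pi_{kl},\qquad \mathbf 1^\top v_k=\sum_{l<k}\pi_{lk},\tag{5}$$
$$\mathbf 1^\top\sigma_k=\mathbf 1^\top(u_k+v_k)=x_0-s_k,\tag{6}$$
$$\Lambda_{kl}(z)-\delta\theta=o_{kl}-o'_{kl},\tag{7}$$
$$\sum_j\lambda_j=x_0,\qquad\eta_j+\eta_j'=\lambda_j\mathbf 1,\qquad\Big(\sum_kv_k,\ \theta\Big)=\sum_j(\lambda_ja_j+B_j\eta_j).\tag{8}$$
Here (8) is the disjunctive formulation of Balas [1]. We add two kinds of complementarity conditions.

(i) At most one entry is nonzero in the family $(\pi_{kl})$, in the family $(\lambda_j)$, in each $u_k$, in each $\sigma_k$, and in each triple $(\pi_{kl},o_{kl},o'_{kl})$.

(ii) $(\sigma_k)_c\,z_{kc'}=0$ whenever $c\ne c'$.

These say that certain products of two variables vanish. Let $q_1$ be the sum of those products and of the squared residuals of (5)–(8). This quadratic form is nonnegative on the orthant. Its zero set $Z_1$ there is the solution set of (5)–(8), (i) and (ii).

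If $x\in Z_1$ and $x_0=0$, then all variables other than $z,o,o'$ vanish. If $x\in Z_1$ and $x_0=1$, then exactly one $\pi_{kl}$ equals $1$. Call blocks $k,l$ *active* and the others *idle*. The conditions give:

- in each idle block, $s=1$ and $u=v=\sigma=0$;
- $s_k=s_l=0$, $v_k=u_l=0$, $u_k=e_i$ for some $i$, and $v_l\in\Delta_r$;
- $\sigma_k=e_c$ and $\sigma_l=e_{c'}$ for some $c,c'$, and all cells of the active blocks other than $z_{kc},z_{lc'}$ vanish;
- $\Lambda_{kl}(z)=\delta\theta$, and $(v_l,\theta)\in P_j$ for some $j$.

*Step 3: the second form.* With $\xi_k\doteq u_k+v_k$, define
$$q_2(x)\doteq\sum_{k=1}^r\Big[\sum_{\zeta\text{ in block }k}\big(\zeta^\top R\zeta-2\delta s_k\,g^\top\zeta+\delta^2s_k^2\big)-2\sum_{c=1}^rz_{kc}^\top\xi_k+\|\xi_k\|^2\Big].$$

Let $x\in Z_1$. If $x_0=0$, then $q_2(x)=\sum_\zeta\zeta^\top R\zeta\ge0$. Equality forces $z=0$, and then $x=0$ by (7) and (i).

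Suppose that $x_0=1$. The bracket of an idle block equals $\delta^2\sum_\zeta\chi(\zeta/\delta)$. In an active block, each string has at most one nonzero coordinate. As $R$ has unit diagonal, the two active brackets are $\|z_{kc}-e_i\|^2$ and $\|z_{lc'}-v_l\|^2$.

Hence $q_2\ge0$ on $Z_1$, and its nonzero zeros there are the positive multiples of the points of
$$Z\doteq\{x\in Z_1:\ x_0=1,\ q_2(x)=0\}.$$
At a point of $Z$, every idle string lies in $\delta\Gamma$. Therefore $\theta\in\Theta$, and
$$z_{kc}=e_i,\qquad z_{lc'}=v_l\doteq v\in T.\tag{9}$$
Call $\alpha=(k,l,c,c',i)$ the *address* of the point. There are $\binom r2r^3=p$ addresses.

Every pair $(\alpha,v)$ with $v\in T$ occurs in $Z$. Indeed, choose $j$ and $\theta\in\Theta$ with $(v,\theta)\in P_j$, and choose idle strings in $\delta\Gamma$ with $\Lambda_{kl}(z)=\delta\theta$. For each pair of blocks, let $o,o'$ be the positive and negative parts of the left side of (7). Set the remaining variables as in Step 2 and (9), with $\lambda_j=1$.

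*Step 4: the section.* Index the factors of $D^p$ by the addresses. For $y=(y_\alpha)\in(\mathbb R^r)^p$, let
$$\Phi(y)\doteq\min_\alpha\ \min_{v\in T}\ \big(y_\alpha^\top v+\kappa(v)\big).$$
This function is continuous and $D^p=\{\Phi\ge0\}$. Since $T\subseteq\Delta_r$, we also have $\Phi(y+\varepsilon\mathbf 1)=\Phi(y)+\varepsilon$.

Let $\hat\kappa$ be the quadratic form with $\hat\kappa(1,v)=\kappa(v)$, and define the quadratic form
$$F_y(x)\doteq\sum_{\alpha=(k,l,c,c',i)}(z_{kc})_i\ y_\alpha^\top z_{lc'}+\hat\kappa\Big(x_0,\sum_kv_k\Big).$$
Different coordinates of $y$ multiply different monomials, so $y\mapsto F_y$ is affine and injective.

Take a point of $Z$ with data $(\alpha,v)$. By (9), the term with index $\alpha$ equals $y_\alpha^\top v$. Every other nonzero term of the sum has a factor from an idle block. If $\gamma$ is the largest coordinate of a point of $\Gamma$ and $\gamma\delta\le1$, it follows that
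$$\big|F_y(x)-y_\alpha^\top v-\kappa(v)\big|\le\gamma\delta\|y\|_1.\tag{10}$$

Fix a closed ball $\mathcal B$ in $(\mathbb R^r)^p$ and $\varepsilon>0$. Choose $\delta\le1/\gamma$ so that the right side of (10) is less than $\varepsilon$ on $\mathcal B$. Then $F_y>0$ on $Z$ for all $y$ in the compact set $\mathcal B_\varepsilon\doteq\{y\in\mathcal B:\Phi(y)\ge\varepsilon\}$.

Apply (F) with $q_2$ on $\mathcal B_\varepsilon\times(Z_1\cap\Delta_{n_r})$, and then with $q_1$ on $\mathcal B_\varepsilon\times\Delta_{n_r}$. This gives $\rho_1,\rho_2$ such that the matrix $\Psi_\varepsilon(y)$ of $F_y+\rho_1q_1+\rho_2q_2$ is copositive for all $y\in\mathcal B_\varepsilon$. Conversely, if $\Psi_\varepsilon(y)$ is copositive, then $F_y\ge0$ on $Z$, and (10) applies to every pair $(\alpha,v)$. Thus the closed set $S_\varepsilon\doteq\Psi_\varepsilon^{-1}(\mathcal{COP}_{n_r})$ satisfies
$$\mathcal B\cap\{\Phi\ge\varepsilon\}\ \subseteq\ \mathcal B\cap S_\varepsilon\ \subseteq\ \{\Phi\ge-\varepsilon\}.\tag{11}$$

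*Step 5: the wells.* Let $W_1,\dots,W_N$ be the wells of $f$ on $D^p$, with sets of minimizers $\Omega_j$. Choose disjoint compact neighborhoods $U_j$ of $\Omega_j$ in $(\mathbb R^r)^p$ with $U_j\cap D^p\subseteq W_j$. Let $\mathcal B$ contain all of them.

Fix $\bar y\in\Omega_j$. By (11), $\bar y+\varepsilon\mathbf 1\in U_j\cap S_\varepsilon$ for small $\varepsilon$. Again by (11), every cluster point, as $\varepsilon\to0$, of minimizers of $f$ on $U_j\cap S_\varepsilon$ lies in $U_j\cap D^p$. Its value is at most $f(\bar y)$, so it lies in $\Omega_j$. Hence, for small $\varepsilon$, the sets $U_j\cap S_\varepsilon$ are $N$ wells of $f$ on $S_\varepsilon$. Lemma 2.1(c) completes the proof. □

## 4 Lower bounds: many local solutions under hidden convexity

We apply Theorem 3.1 to two sets $D$. The first gains a factor of about $M$ from each coordinate. The second needs two coordinates per factor, but only one negative eigenvalue in total.

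### 4.1 The general case

**Theorem 4.1** *Suppose that some StQO problem on $\Delta_h$ has exactly $\beta$ global solutions, $2\le\beta<\infty$. For all large $n$ and every $E\in\operatorname{int}\mathcal{CP}_n$, there is an operator $A$, strictly copositive on $C=\mathcal{COP}_n$, for which (1) has at least*
$$\beta^{\,n^3/(2h)-O(n^{8/3})}$$
*strict local solutions with distinct values. The implied constant depends only on $h$. In particular, the lower bound in (2) holds.*

*Proof* Let $r$ be the largest multiple of $h$ with $n_r<n$, so that $r=n^{1/3}-O(1)$. Write $\Theta=\{\theta_1<\dots<\theta_M\}$, and consider the walls of the corresponding grid,
$$\mathcal G\doteq\{\tau\in[\theta_1,\theta_M]^{r-1}:\ \tau_j\in\Theta\text{ for some }j\}.$$
Take $T\doteq\{(1,-2\tau):\tau\in\mathcal G\}$ and $\kappa(v_0,-2\tau)\doteq\|\tau\|^2$. The assumptions of Theorem 3.1 hold with
$$P_j=\{((1,-2\tau),\tau_j):\ \tau\in[\theta_1,\theta_M]^{r-1}\}.$$
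Write $y=(w,t)\in\mathbb R\times\mathbb R^{r-1}$ and $f_0(w,t)\doteq w-\|t\|^2$. Completing the square, as in the lifting of Voronoi diagrams [9], gives
$$D=\{(w,t):\ f_0(w,t)\ge-\operatorname{dist}(t,\mathcal G)^2\}.$$

The grid has $(M-1)^{r-1}$ open boxes. For such a box $U$, let $\varrho>0$ be the maximum of $\operatorname{dist}(\cdot,\mathcal G)$ on $\overline U$, and put
$$W_U\doteq\{(w,t)\in D:\ t\in\overline U,\ f_0(w,t)\le-\varrho^2/2\}.$$
This set is compact. Its points have $t\in U$, because the boundary of $U$ lies in $\mathcal G$. The minimum of $f_0$ on $W_U$ is $-\varrho^2$. So the sets $W_U$ are disjoint wells of $f_0$ on $D$.

Their products are wells of $\sum_\alpha f_0(y_\alpha)$ on $D^p$. By (4), the number of these products is
$$(M-1)^{(r-1)p}\ge\beta^{(m-1)(r-1)p}=\beta^{\,r^9/(2h)-O(r^8)}.$$
Theorem 3.1 and Proposition 2.1 give the operator $A$. For the last assertion, use Example 3.1. □

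*Remark 4.1* With $h=\beta=3$, the coefficient of $n^3$ in the binary logarithm of the bound is $\frac16\log_23>0.264$. Bomze, Schachinger and Ullrich [3] give a copositive matrix of order $7$ with exactly $14$ zeros in $\Delta_7$. It raises the coefficient to $\frac1{14}\log_214>0.271$.

### 4.2 The case of one negative eigenvalue

We now iterate a sawtooth map so that the concave terms telescope. For a single tooth, this is the folding idea of Ben-Tal and Nemirovski [2] and of Yarotsky's approximation of $t^2$ [20].

**Theorem 4.2** *Let $C$ be $\mathcal{COP}_n$ or $\mathcal{CP}_n$, with $n$ large, and let $E\in\operatorname{int}C^*$. There is an operator $A$, strictly copositive on $C$ and with exactly one negative eigenvalue, for which (1) has at least $3^{\,n^3/12-O(n^{8/3})}$ strict local solutions with distinct values.*

*Proof* We use Example 3.1. Let $r=2L+1$ be the largest odd multiple of $3$ with $n_r+2\le n$, and put $H\doteq2M-1$. Write $y\in\mathbb R^r$ as $(w_1,\dots,w_L,t_0,\dots,t_L)$. Define $D$ by the inequalities
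$$w_j-2\nu Ht_{j-1}+2bt_j+\nu^2-b\ge0,\qquad\nu\doteq2\theta+b,\tag{12}$$
for all $j\in[L]$, $b\in\{0,1\}$ and $\theta\in\Theta$.

We first check the assumptions of Theorem 3.1. The coefficient vector in (12) is $v=(\omega,\tau)$, where $\omega=e_j$ and $\tau=-2\nu He_{j-1}+2be_j$, the coordinates of $\tau$ being indexed from $0$. It lies in the hyperplane $\mathbf 1^\top\omega=1$. For each of the $r-1$ pairs $(j,b)$, the point $(v,\theta)$ traces a segment as $\theta$ runs over $[0,M-1]$. Finally,
$$b=\frac12\sum_{i=1}^L\omega_i\tau_i,\qquad\nu^2=\frac{\|\tau\|^2-4b}{4H^2},$$
so $\nu^2-b=\kappa(v)$ for a single quadratic function $\kappa$.

Let $J\doteq pL$. Let $S$ be the set of all $(w_1,\dots,w_J,t_0,\dots,t_J)$ that satisfy (12) for every $j\in[J]$. Then $S=\Psi^{-1}(D^p)$, where the injective linear map $\Psi$ cuts the sequence into $p$ consecutive pieces, repeating the shared coordinates $t_L,t_{2L},\dots$. Put $f_j\doteq w_j-H^2t_{j-1}^2+t_j^2$ and
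$$f\doteq\sum_{j=1}^JH^{-2j}f_j+\big(t_J-\tfrac12\big)^2=\sum_{j=1}^JH^{-2j}w_j-t_0^2+H^{-2J}t_J^2+\big(t_J-\tfrac12\big)^2.$$
The second expression shows that $f$ has index one.

Inequality (12) reads $f_j\ge(t_j-b)^2-(Ht_{j-1}-\nu)^2$. Here $\nu$ ranges over $\{0,\dots,H\}$ and $b$ is its parity. Let $\phi(t)\doteq\operatorname{dist}(Ht,2\mathbb Z)\in[0,1]$. If $t_{j-1}\in[0,1]$, the inequalities with index $j$ are together equivalent to
$$f_j\ge\max\big\{t_j^2-\phi(t_{j-1})^2,\ \ (1-t_j)^2-(1-\phi(t_{j-1}))^2\big\}.$$
The right side is zero if $t_j=\phi(t_{j-1})$ and positive otherwise.

Consider the relatively open part of $S$ where $0<t_j<1$ for all $j$. There $f\ge0$, with equality exactly when
$$t_J=\tfrac12,\qquad t_j=\phi(t_{j-1})\ \text{ and }\ f_j=0\quad\text{for all }j\in[J].$$
Each point of $]0,1[$ has exactly $H$ preimages under $\phi$ in $]0,1[$. Hence equality holds at exactly $H^J$ points, and each is a strict local minimizer of $f$ on $S$.

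By Lemma 2.1(c) and Theorem 3.1, a quadratic function of index at most one has $H^J$ wells on $\mathcal{COP}_{n_r}$. By Proposition 2.2, another has $H^J-1$ wells on $\mathcal{CP}_{n_r+1}$. Since
$$H^J-1\ge3^{mpL}=3^{\,r^9/12-O(r^8)}$$
and $r=n^{1/3}-O(1)$, Proposition 2.1 gives the result for both cones. □

*Remark 4.2* The operator in Theorem 4.2 is positive definite on a hyperplane of $E^\perp$. Thus the hypothesis of [12, Theorem 4.3] fails by only one dimension. Moreover, wells survive small perturbations. In both theorems, every operator close enough to $A$ is still strictly copositive on $C$ and has at least the stated number of local solutions.

## 5 Upper bounds: copositive vs semidefinite and polyhedral cones

We use two known facts.

- A symmetric matrix fails to be copositive if and only if some principal submatrix has negative determinant and entrywise nonnegative adjugate. This is the criterion of Cottle, Habetler and Lemke [8], applied to a minimal non-copositive principal submatrix. The adjugate of a matrix of order one is $1$.
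- For $s$ polynomials of degree at most $n$ in $d$ variables, at most $\binom{sn+d}{d}\le(sn+1)^d$ subsets occur as the set of those that vanish at a given point [17].

Part (b) below is a Bézout count similar to the one that Fawzi and Safey El Din [10] use for vertices of spectrahedral shadows.

**Theorem 5.1** *For every $E\in\operatorname{int}C^*$, the following bounds hold.*

(a) *If $C=\mathcal{COP}_n$, then $N(C,E)\le(4n^42^n)^d=2^{n^3/2+O(n^2\log n)}$.*

(b) *If $C$ is the positive semidefinite cone, then $N(C,E)\le3^{n^2}$.*

(c) *If $C=\mathcal{CP}_n$, then $N(C,E)\le7^{nd}$ and $N_1(C,E)\le2^{n^3/2+O(n^2\log n)}$.*

*Proof* Let $f$ be the objective of (1).

(a): Let $\mathcal P$ consist of the determinants of all principal submatrices and the entries of their adjugates. These are $s\le(n^2+1)(2^n-1)$ polynomials of degree at most $n$. Their signs determine whether a matrix is copositive.

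Let $\bar X$ be a strict local solution, let $\mathcal P_0$ be the set of members of $\mathcal P$ vanishing at $\bar X$, and put
$$Q(X)\doteq(\langle E,X\rangle-1)^2+\sum_{P\in\mathcal P_0}P(X)^2.$$
A zero of $Q$ close to $\bar X$ gives every member of $\mathcal P$ the same sign as $\bar X$ does, so it belongs to $K$. Therefore $\bar X$ is a strict local minimizer of $f$ on $\{Q=0\}$. By Lemma 2.1(b) and (d), there are at most $(2n-1)^d$ such points for each $\mathcal P_0$. There are at most $(sn+1)^d\le(2n^32^n)^d$ possible sets $\mathcal P_0$, which proves (a).

(b): Suppose that (1) has $N$ strict local solutions. By Lemma 2.1(b), $f+\rho(\langle E,\cdot\rangle-1)^2$ has $N$ wells on $C$ for some $\rho>0$. Preimages of wells under a continuous proper surjection are wells of the composite function. Use the map $V\mapsto VV^\top$ on $\mathbb R^{n\times n}$, and apply Lemma 2.1(d) with degree $4$.

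(c): By Carathéodory's theorem, $\mathcal{CP}_n$ is the image of $\mathbb R^{n\times d}$ under the proper map $V\mapsto(V\circ V)(V\circ V)^\top$, where $\circ$ is the entrywise product. The argument of (b), now with degree $8$, gives the first bound.

If $A$ has at most one negative eigenvalue and $N\ge2$, the penalized function in that argument has index at most one. Propositions 2.2 and 2.1 then produce $N-1$ strict local solutions on a base of $\mathcal{COP}_{n+2}$. The second bound follows from (a). □

Theorems 4.1, 4.2 and 5.1 prove (2) and (3).

*Remark 5.1* The boundary of $\mathcal{COP}_n$ lies in the $2^n-1$ hypersurfaces on which a principal minor vanishes. Compare this with a polyhedral cone in $\mathcal S^n$ having at most $2^n$ facets. By the upper bound theorem [14], its base has at most $2^{nd/2+O(d)}=2^{n^3/4+O(n^2)}$ faces. The relative interior of a face contains at most one strict local solution. Since $\frac16\log_23>\frac14$, for large $n$ the copositive cone allows more strict local solutions than any such polyhedral cone.

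*Remark 5.2* We have not determined the leading constant in (2). If $N(\mathcal{COP}_n,E)\le2^{(c+o(1))n^3}$, then Theorem 4.1 shows that every StQO problem on $\Delta_h$ with finitely many global solutions has at most $2^{2ch}$ of them. Conversely, any such problem with $\beta^{1/h}>14^{1/7}$ improves the coefficient in Remark 4.1.
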